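\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{Tr}

\title{Testing closeness of means in high dimension\\
without estimating the covariance: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent samples with means $\mu,\nu$ and unknown covariances are used to
test $\|\mu-\nu\|\le\eta$ against $\|\mu-\nu\|>\eta+\delta$. Blanchard and
Fermanian determined the order of the smallest $\delta$ for which this is possible.
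Their proof combines exponential inequalities for a U-statistic with estimates of
two norms of the covariance. We give a short proof which needs none of these. The
test counts how many inner products of independent block means exceed $\eta^2$. Its
level is controlled by a sign change argument, whatever the covariances, and its
power by Chebyshev's inequality. For Gaussian data, adaptation to the covariances
at error level $\alpha$ now takes of the order of $\log(1/\alpha)$ observations,
with no condition on the effective dimension. Bounded data are handled by a shift
of the threshold. We also prove the lower bound for one and two samples at once,
and correct its statement for $\alpha$ close to $1$.
\end{abstract}

\section{Introduction}

We observe two independent i.i.d.\ samples $(X_i)_{1\le i\le n}$ and
$(Y_i)_{1\le i\le m}$ of square-integrable vectors in a separable Hilbert space
$\cH$, for instance $\mathbb{R}^d$. Their means are $\mu,\nu$ and their covariances
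$\Sigma,S$. With $\theta:=\mu-\nu$ and a tolerance $\eta\ge0$, the problem is to test
\begin{equation}\label{eq:problem}
 (H_0(\eta)):\ \|\theta\|\le\eta,\qquad\text{against}\qquad
 (H_1(\eta,\delta)):\ \|\theta\|>\eta+\delta .
\end{equation}
The one-sample problem is the case $Y_i\equiv0$, $m=n$, and every argument below
covers it. In the \emph{Gaussian setting} both samples are Gaussian. In the
\emph{bounded setting} all observations have norm at most a known $L>0$. Given a
setting, covariances $\Sigma,S$ and $\alpha\in(0,1)$, the optimal separation
distance is
\[
 \delta^*:=\inf\Big\{\delta\ge0:\ \exists\text{ test }T,\
 \sup_{H_0(\eta)}\PP(T=1)+\sup_{H_1(\eta,\delta)}\PP(T=0)\le\alpha\Big\}.
\]
Its size is governed by the quantities
\[
 M:=\frac{\Sigma}{n}+\frac{S}{m},\qquad \sigma^2:=\|M\|_{\op},\qquad
 \tau:=\sqrt{\tr M^2},\qquad d_*:=\tau^2/\sigma^4 .
\]
We leave aside the deterministic case $M=0$. For $t>0$, reading $1/0$ as $+\infty$,
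put
\begin{equation}\label{eq:rho}
 \rho(t):=\max\Big(\sigma\sqrt t,\ \min\Big(\sqrt{\tau t},\frac{\tau t}{\eta}\Big)\Big)
 =\sigma\sqrt t\,\max\Big(1,\min\Big(d_*^{1/4},\sqrt{d_*t}\,\frac{\sigma}{\eta}\Big)\Big).
\end{equation}
This function is increasing, and $\rho(ct)\le c\rho(t)$ for $c\ge1$. Throughout,
$u:=\log(60/\alpha)$, $\beta:=1-\alpha$, and $\lesssim$ hides a numerical factor.

The main result of \citet{BF}, stated in the two theorems of their Section~2.2, is
that in the Gaussian setting
\begin{equation}\label{eq:BF}
 \delta^*\lesssim\rho(u),\qquad\text{and}\qquad
 \delta^*\ge\rho(\beta)/\sqrt K\quad\text{if }d_*\ge3,
\end{equation}
with $K=12$ for one sample and $K=48$ for two. They show that the upper bound can be
reached without knowing the covariance, under a condition which for one sample reads
$n\gtrsim\max(d_e,u,u^4)$, where $d_e:=\tr\Sigma/\|\Sigma\|_{\op}$. They also
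obtain an upper bound in the bounded setting. Our purpose is to derive these
separation results by elementary means.

\subsection{Relation to tests based on quadratic forms}

The usual approach to \eqref{eq:problem} is to estimate $\|\theta\|^2$ and to reject
when the estimate exceeds $\eta^2$ by more than a quantile of its error. For
Gaussian noise of known covariance, this quantile comes from tail bounds for
chi-squared variables. See \citet{Bar} for isotropic noise and $\eta=0$,
\citet{LLM} for unequal variances and $\eta=0$, and \citet{BCG} for isotropic noise
and any $\eta$.

\citet{BF} follow this approach with a U-statistic, which they control by decoupling
in the Gaussian setting and by an exponential inequality for degenerate U-statistics
in the bounded one. The quantile involves $\|\Sigma\|_{\op}$ and $\tr\Sigma^2$, so
both have to be estimated. This calls for the Gauss--Lipschitz and
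Talagrand--Bousquet inequalities, dimension-free bounds on the empirical covariance,
and all moments of a U-statistic of order four. The later work of \citet{BFM} builds
on these results and also treats data with four moments.

\subsection{Relation to sample splitting methods}

The inner product of two half-sample means was used by \citet{DKP} to simplify mean
testing when the null is $\cN(0,I_d)$. A studentized version is analyzed by
\citet{KR}. Voting over blocks is the median-of-means principle of \citet{NY}.
\citet{BF} mention it as a possible route to heavy-tailed data, still in combination
with estimated quantiles.

We rely on a further known idea: no variance estimate is needed if each block
statistic falls on a given side of its target with probability bounded away from
zero. \citet{DLLO} use it to build confidence intervals for a real mean. It is also
the basis of the HulC method of \citet{KBW}, whose examples include the square of a
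real mean.

\subsection{Overview of contributions}

We observe that an inner product of independent block means has this one-sided
property for every mean, covariance and dimension. For Gaussian data the reason is
that four variables with the same law add up to zero. The threshold can then be
$\eta^2$ itself, and there is no quantile left to bound or to estimate. The upper
bound in \eqref{eq:BF} follows from one variance computation and Hoeffding's
inequality for a binomial variable.

The same proof gives more than the original statement. The condition for adaptation
becomes $n\wedge m\gtrsim u$ in the Gaussian setting, and there is none in the
bounded setting. Gaussian vectors may be infinite-dimensional, as \citet{BF}
expected.

For the lower bound we keep the classical random sign prior \citep{Ing,Bar}, weighted
as in \citet{LLM} and placed tangentially to the null as in \citet{BCG,BF}. Writing
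it as an exponential tilt removes the density computations and the reduction from
two samples to one. The lower bound in \eqref{eq:BF} turns out to be false for
$\alpha$ very close to $1$. We prove it, with the stated constants, for exactly those
$\alpha$ for which it is true; they include all $\alpha\le0.98$.

\subsection{Organization of the paper}

Section~\ref{sse:general} gives a general result on voting tests, which is applied
to Gaussian data in Section~\ref{sse:gauss} and to bounded data in
Section~\ref{sse:bounded}. The complete proof for the Gaussian setting, adaptation
included, is in Sections~\ref{pr:vote} to~\ref{pr:gauss}. The remaining proofs are
not needed for it.

\section{Main results}

\subsection{A general result for voting tests}\label{sse:general}

Fix $p\in(0,1]$ and $r\ge0$, and let $k:=\lceil\frac92p^{-2}\log(4/\alpha)\rceil$.
The test takes as input $2k$ noisy copies of $\theta$.

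\begin{assumption}\label{ass}
The vectors $Z_1,\dots,Z_{2k}$ are i.i.d.\ with mean $\theta$ and covariance
$C\preceq4kM$, and
\begin{equation}\label{eq:side}
 \PP\big(\ip{Z_1}{Z_2}\le(\|\theta\|+r)^2\big)\ge p .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:vote}
Under Assumption~\ref{ass}, the test
\begin{equation}\label{eq:test}
 T:=\mathbf 1\Big\{F\le\frac{2p}{3}\Big\},\qquad
 F:=\frac1k\sum_{j=1}^k\mathbf 1\big\{\ip{Z_{2j-1}}{Z_{2j}}\le(\eta+r)^2\big\},
\end{equation}
satisfies $\PP(T=1)\le\alpha/4$ if $\|\theta\|\le\eta$, and $\PP(T=0)\le\alpha/4$ if
$\|\theta\|>\eta+r+9\rho(k)/\sqrt p$.
\end{theorem}

When $n\wedge m\ge2k$, the copies are obtained by splitting. Form $2k$ disjoint
blocks of size $\lfloor n/(2k)\rfloor$ in the first sample, and $2k$ of size
$\lfloor m/(2k)\rfloor$ in the second. Denote their means by $\bar X^{(j)}$ and
$\bar Y^{(j)}$, and set
\begin{equation}\label{eq:blocks}
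 Z_j:=\bar X^{(j)}-\bar Y^{(j)},\qquad\text{so that}\qquad
 C=\frac{\Sigma}{\lfloor n/(2k)\rfloor}+\frac{S}{\lfloor m/(2k)\rfloor}\preceq4kM,
\end{equation}
because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Only \eqref{eq:side} remains to be
checked.

\subsection{Separation rates in the Gaussian setting}\label{sse:gauss}

\begin{proposition}\label{prop:sym}
If $Z_1,Z_2$ are independent and each is symmetrically distributed about $\theta$,
then \eqref{eq:side} holds with $r=0$ and $p=1/4$.
\end{proposition}

With these values the test \eqref{eq:test} reads: \emph{reject if at least five
sixths of the inner products $\ip{Z_{2j-1}}{Z_{2j}}$ exceed $\eta^2$.} Let $\Phi$ be
the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha/2)$.

\begin{theorem}\label{thm:gauss}
Consider the one- or two-sample problem in the Gaussian setting, with any
$n,m\ge1$, $\eta\ge0$ and $\alpha\in(0,1)$. Let $k:=\lceil72\log(4/\alpha)\rceil$.
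Then
\begin{equation}\label{eq:upper}
 \delta^*\le18\,\rho(k)\lesssim\rho(u).
\end{equation}
If $n\wedge m\ge2k$, this separation is achieved by a single test which does not
depend on $(\Sigma,S)$. Conversely,
\begin{equation}\label{eq:lower}
 \delta^*\ge2\sigma z_\alpha,\qquad\text{and}\qquad
 \delta^*\ge\frac13\min\Big(\sqrt{\tau\beta},\frac{\tau\beta}{\eta}\Big)
 \quad\text{if }d_*\ge3 .
\end{equation}
\end{theorem}

Since $1/3>1/\sqrt{12}$, the inequalities \eqref{eq:lower} imply the lower bound in
\eqref{eq:BF} as soon as
\begin{equation}\label{eq:range}
 2z_\alpha\ge\sqrt{\beta/K}.
\end{equation}
We have $\beta/2=\Phi(z_\alpha)-\Phi(0)\le z_\alpha/\sqrt{2\pi}$, so \eqref{eq:range}
holds for $\beta\ge1/(2\pi K)$, and in particular for $\alpha\le0.98$. No proof can
do without this condition:

\begin{proposition}\label{prop:limit}
In the Gaussian setting, $\delta^*\to2\sigma z_\alpha$ as $\eta\to\infty$, the other
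parameters being fixed.
\end{proposition}

As $\rho(\beta)\ge\sigma\sqrt\beta$, the lower bound in \eqref{eq:BF} therefore fails
for large $\eta$ whenever \eqref{eq:range} fails. This happens for $\alpha=0.999$,
where $2z_\alpha<0.003$ and $\sqrt{\beta/48}>0.004$. The usual error levels are not
affected.

\subsection{Separation rates in the bounded setting}\label{sse:bounded}

Bounded data may be skewed. A shift of the threshold, of the order of the
contribution of one observation to a block mean, makes up for the lack of symmetry.

\begin{proposition}\label{prop:bounded}
Let $Z_1,Z_2$ be i.i.d., and suppose that $Z_1-\theta$ is a finite sum of independent
centered vectors of norm at most $a>0$. Then \eqref{eq:side} holds with $r=2a$ and
$p=2^{-10}$.
\end{proposition}

\begin{theorem}\label{thm:bounded}
In the bounded setting, for any $n,m\ge1$, there is a test not depending on
$(\Sigma,S)$ whose errors of both types are at most $\alpha/4$ at a separation
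\[
 \delta\lesssim\rho(u)+\frac{Lu}{n\wedge m}.
\]
\end{theorem}

Up to a numerical factor, this is the separation which the concentration inequality
of \citet{BF} for bounded data yields when the covariances are known.

\subsection{Concluding remarks}

\paragraph{Distributional assumptions.}
For $n\wedge m\ge2k$, the proof of \eqref{eq:upper} uses Gaussianity only through
symmetry. The same test thus has the same guarantees for all square-integrable
distributions which are symmetric about their means.

\paragraph{Limitations and perspectives.}
We recover the separation bounds of \citet{BF} with a different test. We do not
reprove their concentration inequalities, which have other uses. Our numerical
constants are not tuned, and in the bounded setting they are too large for practice.
The dependence on $\alpha$ in \eqref{eq:upper} is that of \eqref{eq:BF}. It is not
sharp as $\alpha\to0$; see \citet{Kim} for the sharp order when the noise is
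isotropic and known and $\eta=0$. It would be interesting to reach that order by an
equally simple adaptive test.

\section{Proofs}

For i.i.d.\ $Z_1,Z_2$ with mean $\theta$ and covariance $C$, write $\xi:=Z_1-\theta$,
$\xi':=Z_2-\theta$, $D:=\|\theta\|$ and
\[
 V:=\ip{Z_1}{Z_2}-D^2=\ip{\theta}{\xi}+\ip{\theta}{\xi'}+\ip{\xi}{\xi'}.
\]
The three terms are centered and uncorrelated, so
\begin{equation}\label{eq:var}
 \EE V=0,\qquad \EE V^2=2\ip{\theta}{C\theta}+\tr C^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:vote}}\label{pr:vote}

If $D\le\eta$, then $\EE F\ge p$ by \eqref{eq:side}.

Suppose now that $D>\eta+r+A\rho$, where $\rho:=\rho(k)$ and $A:=9/\sqrt p$. Then
$D^2-(\eta+r)^2\ge A\rho D$. By \eqref{eq:rho}, we have $\rho^2\ge k\sigma^2$ and
$\rho D\ge\max(\rho^2,\rho\eta)\ge k\tau$. From $0\preceq C\preceq4kM$ we get
$\tr C^2\le4k\tr(CM)\le16k^2\tau^2$. Hence \eqref{eq:var} and Chebyshev's inequality
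give
\[
 \EE F\le\PP(V\le-A\rho D)\le\frac{8k\sigma^2D^2+16k^2\tau^2}{A^2\rho^2D^2}
 \le\frac{24}{A^2}\le\frac p3 .
\]

In each case, an error requires $F$ to deviate from $\EE F$ by at least $p/3$ in a
given direction. As $F$ is the mean of $k$ i.i.d.\ Bernoulli variables, the
inequality of \citet{Hoe} bounds the probability of this by
$e^{-2k(p/3)^2}\le\alpha/4$. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}

By symmetry and independence, each of the four variables
\[
 \varepsilon\ip{\theta}{\xi}+\varepsilon'\ip{\theta}{\xi'}
 +\varepsilon\varepsilon'\ip{\xi}{\xi'},\qquad \varepsilon,\varepsilon'\in\{-1,1\},
\]
has the law of $V$. They add up to zero, so at least one of them is nonpositive. The
union bound gives $4\,\PP(V\le0)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pr:gauss}

Let $Z:=\bar X-\bar Y\sim\cN(\theta,M)$ be the difference of the two sample means.

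\paragraph{Upper bound.}
If $n\wedge m\ge2k$, the vectors \eqref{eq:blocks} satisfy Assumption~\ref{ass} with
$r=0$ and $p=1/4$, by Proposition~\ref{prop:sym}. Theorem~\ref{thm:vote} gives the
separation $18\rho(k)$, for a test which does not involve $(\Sigma,S)$. Since
$k\le72u$, we have $\rho(k)\lesssim\rho(u)$.

For smaller samples we use $M$, as the definition of $\delta^*$ allows, to produce
the copies by the standard device of Gaussian cloning \citep[see e.g.][]{Nem}. Draw
$G_1,\dots,G_{2k}$ i.i.d.\ from $\cN(0,2kM)$, independently of the data. Let $\bar G$
be their average and $Z_j:=Z+G_j-\bar G$. These vectors are jointly Gaussian with
mean $\theta$, and
\[
 \operatorname{Cov}(Z_i,Z_j)=M+2kM\Big(\mathbf 1\{i=j\}-\frac1{2k}\Big)
 =2kM\,\mathbf 1\{i=j\}.
\]
They are thus i.i.d.\ $\cN(\theta,2kM)$, and Theorem~\ref{thm:vote} applies as
before. To remove the randomization, replace $T$ by
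$\mathbf 1\{\PP(T=1\mid Z)>1/2\}$. By Markov's inequality this at most doubles each
error, so their sum is at most $\alpha$.

\paragraph{Lower bounds.}
Let $\sigma^2=\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $M$, with
orthonormal eigenvectors $e_i$. Let $\PP_0$ be the null distribution with
$\mu=\eta e_1$, $\nu=0$. For $w\in\cH$, define $\PP_w$ by
\[
 \frac{d\PP_w}{d\PP_0}=\Lambda_w:=\exp\Big(\ip{w}{Z-\eta e_1}-\tfrac12\ip{w}{Mw}\Big).
\]
This density factorizes over the observations, and tilting $\cN(b,\Gamma)$ by
$e^{\ip{x}{\cdot}}$ gives $\cN(b+\Gamma x,\Gamma)$. So $\PP_w$ belongs to the model,
with $\mu=\eta e_1+\Sigma w/n$ and $\nu=-Sw/m$, that is, $\theta=\eta e_1+Mw$. The
Gaussian Laplace transform gives $\EE_0[\Lambda_w\Lambda_{w'}]=e^{\ip{w}{Mw'}}$.

First take $w=se_1/\sigma^2$ with $0<s<2\sigma z_\alpha$, so that
$\|\theta\|=\eta+s$. The sum of the errors between $\PP_0$ and $\PP_w$ is smallest
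for the test which rejects when $\Lambda_w>1$, i.e.\ when $\ip{Z}{e_1}>\eta+s/2$. It
then equals $2\Phi(-s/(2\sigma))>\alpha$. Hence $\delta^*\ge s$, which proves the
first bound.

Next let $d_*\ge3$. Take $w=h\sum_{i=2}^J\varepsilon_ie_i$, with $J$ finite,
independent uniform signs $\varepsilon_i$, and $h^2:=3\beta/(2\tau)$. For every choice
of signs, $\|\theta\|^2=\eta^2+h^2\sum_{i=2}^J\lambda_i^2$. The average $\Lambda$ of
$\Lambda_w$ over the signs satisfies
\[
 \EE_0\Lambda^2=\prod_{i=2}^J\cosh(h^2\lambda_i)\le e^{h^4\tau^2/2}=e^{9\beta^2/8}
 <1+4\beta^2,
\]
where the last step uses convexity and $e^{9/8}<5$. For any test $T$, the sum of the
worst-case errors over $\PP_0$ and these alternatives is therefore at least
\[
 \EE_0\big[T+\Lambda(1-T)\big]\ge1-\tfrac12\EE_0|\Lambda-1|
 \ge1-\tfrac12\sqrt{\EE_0\Lambda^2-1}>\alpha .
\]
Thus $\eta+\delta^*\ge\|\theta\|$. Letting $J$ increase to the rank of $M$, we obtain
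\[
 3\delta^*\max(\delta^*,\eta)\ge(\eta+\delta^*)^2-\eta^2
 \ge h^2\tau^2(1-1/d_*)\ge\tau\beta ,
\]
which implies the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:bounded} and Theorem~\ref{thm:bounded}}

We use the fourth moment method; see \citet{Ber}, and \citet{HZZ} for small
deviations of real sums. For independent centered bounded vectors $y_i$ with sum $R$,
expanding $\|R\|^4$ and using $\ip{y_i}{y_j}^2\le\|y_i\|^2\|y_j\|^2$ gives
\begin{equation}\label{eq:four}
 \EE\|R\|^4\le3\big(\EE\|R\|^2\big)^2+\sum_i\EE\|y_i\|^4 .
\end{equation}
In particular, for any $v>0$,
\begin{equation}\label{eq:fourbis}
 \EE\|R\|^4\le4v^2\,\EE\|R\|^2\qquad
 \text{if $\EE\|R\|^2\le v^2$ and $\|y_i\|\le v$ for all $i$.}
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:bounded}.}
We must show that $\PP(V\le4a(D+a))\ge2^{-10}$. Let $v^2:=\EE V^2$. If
$v\le a(D+a)$, Chebyshev's inequality suffices. Otherwise $aD\le v$ and $a^2\le v$.
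Moreover, by \eqref{eq:var},
\[
 2\ip{\theta}{C\theta}\le v^2,\qquad \|C\|_{\op}^2\le\tr C^2\le v^2 .
\]
Hence \eqref{eq:fourbis} applies to each of the sums $\ip{\theta}{\xi+\xi'}$,
$C^{1/2}\xi$, and $\ip{\xi}{x}$ for fixed $\|x\|\le a$. It gives
\[
 \EE\ip{\theta}{\xi+\xi'}^4\le4v^4,\qquad \EE\|C^{1/2}\xi\|^4\le4v^4,\qquad
 \EE\ip{\xi}{x}^4\le4v^2\ip{x}{Cx}.
\]
Write $\xi'=\sum_iy_i'$ as in the hypothesis, and apply \eqref{eq:four} conditionally
on $\xi$. Since $\sum_i\EE\ip{y_i'}{Cy_i'}=\tr C^2$,
\[
 \EE\ip{\xi}{\xi'}^4\le3\,\EE\|C^{1/2}\xi\|^4+\sum_i\EE\ip{\xi}{y_i'}^4
 \le12v^4+4v^2\tr C^2\le16v^4 .
\]
By Minkowski's inequality, $\EE V^4\le(4v)^4$. H\"older's inequality
$v^2\le(\EE|V|)^{2/3}(\EE V^4)^{1/3}$ then yields $\EE|V|\ge v/16$. Finally $V$ is
centered, so $\EE|V|=2\,\EE[|V|\mathbf 1\{V<0\}]\le2v\sqrt{\PP(V<0)}$. Thus
$\PP(V<0)\ge2^{-10}$. \qed

\paragraph{Proof of Theorem~\ref{thm:bounded}.}
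Take $p=2^{-10}$, so that $k\lesssim u$, and $r:=16kL/(n\wedge m)$. If
$n\wedge m\ge2k$, the vectors \eqref{eq:blocks} satisfy the hypothesis of
Proposition~\ref{prop:bounded} with $a=r/2$. Theorem~\ref{thm:vote} then gives the
separation $r+288\rho(k)$. If $n\wedge m<2k$, then $r>2L\ge\|\theta\|$. The
alternative is empty at this separation, and $T\equiv0$ makes no error. \qed

\subsection{Additional proofs}

\paragraph{Proof of Proposition~\ref{prop:limit}.}
Fix $s>\sigma z_\alpha$, write $\zeta:=Z-\theta$, and reject when $\|Z\|>\eta+s$. If
$D>\eta+2s$, acceptance implies $\ip{\zeta}{\theta/D}<-s$, which has probability at
most $\Phi(-s/\sigma)<\alpha/2$. If $D\le\eta$, rejection implies
$\ip{\zeta}{\theta/\eta}+\|\zeta\|^2/(2\eta)>s$, which has probability at most
\[
 \PP\big(\ip{\zeta}{\theta/\eta}>\sigma z_\alpha\big)
 +\PP\big(\|\zeta\|^2>2\eta(s-\sigma z_\alpha)\big)
 \le\frac\alpha2+\frac{\tr M}{2\eta(s-\sigma z_\alpha)} .
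\]
So $\delta^*\le2s$ for large $\eta$, and we conclude with \eqref{eq:lower}. \qed

\paragraph{The generic theorem of Blanchard and Fermanian.}
Theorem~\ref{thm:vote} takes the place of the theorem in Section~2.1 of \citet{BF},
which we have not used. For completeness, here is its statement with a short
verification. Let $q_1,q_2\ge0$, and let $U,\widehat Q_1,\widehat Q_2$ be statistics
such that each of the three events $|U-D^2|<Dq_1+q_2$ and
$|\widehat Q_i-q_i|<q_i/2$ ($i=1,2$) has probability at least $1-\alpha$. Then the
test $\mathbf 1\{U-\eta^2>2\eta\widehat Q_1+2\widehat Q_2\}$ has both errors at most
$3\alpha$ when $\delta>2q_1+\min(2\sqrt{q_2},2q_2/\eta)$.

Indeed, on the intersection of the three events, the threshold lies between
$q:=\eta q_1+q_2$ and $3q$. Under the null, $U-\eta^2<q$. Under the alternative,
$D=\eta+2q_1+s$ with $s>0$ and $s^2+2\eta s\ge4q_2$, so that
$U>D(D-q_1)-q_2\ge\eta^2+3q$. \qed

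\end{document}
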